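\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\newcommand{\toD}{\overset{D}{\rightarrow}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textbf{Cluster and link-tracing sampling with many sites of unequal sizes: asymptotic normality and efficiency of estimators of the size of a hidden population}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the design of F\'elix-Medina and Thompson (2004), $n$ out of $N$ sites are sampled and the people found there name other members of a hidden population. F\'elix-Medina (2015) proved that the unconditional and conditional maximum likelihood estimators of the population size are asymptotically normal when $n$ and $N$ are fixed, the site sizes are multinomial, and the link-probabilities do not depend on those sizes. He left open the case of many sites of bounded size. In this work we extend his limit theorems so that none of the three restrictions is needed. We then settle the open case for the Rasch model with random person effects and one unknown effect per site. Both estimators are consistent and asymptotically normal, with no restriction on the rate at which $n$ grows. Estimating the site effects adds neither asymptotic bias nor variance, even if their number is proportional to the population size. Finally, we determine which of the two estimators is more precise, and we give a third one that is at least as precise as both and whose limiting variance matches a local minimax bound.
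\end{abstract}

\section{Introduction}

Hidden populations have no list of members, but it is often possible to list some of the places where the members meet. F\'elix-Medina and Thompson (2004) proposed to sample such sites and to ask the people in them for the names of other members. They derived maximum likelihood estimators of the population size, and suggested variance estimators that take the initial design into account. F\'elix-Medina et al.\ (2015) allowed some people to be named more easily than others. Following Coull and Agresti (1999), they used a Rasch model with a fixed effect for each site and a normal random effect for each person, and obtained an unconditional and a conditional maximum likelihood estimator (UMLE and CMLE).

The asymptotic theory for this design is due to F\'elix-Medina (2015), who adapted the work of Sanathanan (1972). In his theorems the numbers $n$ and $N$ of sites in the sample and in the frame are fixed, so that every site becomes infinitely large. The site sizes are multinomial with equal probabilities, and the link-probabilities may not depend on them. He pointed out these limitations, and proposed as an open problem the framework in which $n,N\to\infty$ and the site sizes stay fixed.

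In that framework the number $2^n$ of link patterns diverges. In the Rasch model there is a more serious difficulty. The number of parameters is proportional to the population size and each site effect is supported by only a few links, as in the incidental parameter problem of Neyman and Scott (1948). The extension of Sanathanan's theory by Fewster and Jupp (2009) concerns parameters of fixed dimension. Haberman (1977) treated Rasch models of growing dimension with fixed person effects, and Cui and Xu (2026) treated marginal maximum likelihood with a growing number of items. In those two works the item parameters are bounded, the information on every item and every person diverges, and the number of persons is known. None of this holds here. It is also known that multiplicative fixed effects separate exactly from the other parameters in Poisson models; see Lancaster (2000), and Schofield et al.\ (2018) for related factorizations in continuous-time capture-recapture. That fact motivates our approach, although the Rasch marginal likelihood does not separate.

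In this work we obtain three results. Theorem 1 extends Theorems 1 and 2 of F\'elix-Medina (2015) to arbitrary $n$ and $N$, to site sizes that need not follow a model, and to link-probabilities that may depend on the sizes. Theorems 2 and 3, which are the main contribution, prove consistency and asymptotic normality of the UMLE and CMLE in the Rasch model with $n\to\infty$ unknown site effects. Theorem 4 gives a lower bound for all estimators.

The document is organized as follows. Section 2 describes the design, and Section 3 the models and estimators. Section 4 contains the asymptotic results. Section 5 deals with variance estimation and with an estimator that adapts to the dispersion of the site sizes. Section 6 discusses the scope of the results.

\section{Link-tracing sampling design}

The population consists of a portion $U_1$ of $\tau_1$ people, divided among $N$ sites of sizes $M_1,\dots,M_N$, and a portion $U_2$ of $\tau_2$ people outside the frame. A simple random sample of $n$ sites is drawn without replacement and labeled $1,\dots,n$. The $M=\sum_1^nM_i$ people in these sites are observed. A person is \emph{linked} to a sampled site other than his or her own if somebody in that site names him or her. All linked people are observed, together with their links and the portion to which they belong.

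The two portions have separate parameters and likelihoods, so we treat one at a time and write $\tau$ for its size. For $U_1$ we put $f=n/N$. The formulas for $U_2$ are obtained by putting $f=0$ and $M=M_i=0$.

For $j=1,\dots,\tau$, let $l_j$ be the sampled site to which person $j$ belongs, with $l_j=0$ if there is none. Let $X_j\subseteq\{1,\dots,n\}\setminus\{l_j\}$ be the set of sites linked to $j$, and let $K_j=|X_j|$. Let $T_i$ be the number of people linked to site $i$, and $T=\sum_iT_i$. Finally, $R$ is the number of people with $l_j=0$ and $K_j\ge1$, so that $D=M+R$ people are observed.

\section{Unconditional and conditional maximum likelihood estimators}

\subsection{Probability models}

Let $\cS$ be the $\sigma$-field generated by the composition of the sites and the initial sample. Given $\cS$, the sets $X_j$ of the people in both portions are independent, and
\[
\Pr(X_j=x\mid\cS)=\pi^{(l_j)}_x(\xi^*).
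\]
We write $\pi_0=\pi^{(0)}_\emptyset$. The true parameter $\xi^*$ is $\cS$-measurable and may change with $\tau$; in particular it may depend on the $M_i$. The functions $\pi_x^{(l)}$ are known once the initial sample is observed.

In the \emph{general model}, $\xi=\theta\in\mathbb R^q$ with $q$ fixed.

In the \emph{Rasch model}, $\xi=(\theta,p)$, where $\theta\in\Theta\subset\mathbb R^q$ and $p$ ranges over the whole simplex $\{p\in[0,1]^n:\sum_ip_i=1\}$. Person $j$ has a random effect $\beta_j$ with density $g_\theta$. Given $W_j=e^{\beta_j}$, the links to the sites $i\ne l_j$ are independent with probabilities $\psi(p_iW_j)$, where $\psi(z)=z/(1+z)$. Writing $w=e^u$ and $p^x=\prod_{i\in x}p_i$, we have
\begin{equation}\label{rasch}
\pi_x^{(l)}(\theta,p)=p^x\int w^{|x|}e^{-H_l(w;p)}g_\theta(u)\,du,
\qquad H_l(w;p)=\sum_{i\ne l}\ln(1+p_iw).
\end{equation}
If $g_\theta$ is the $N(\mu,\sigma^2)$ density, this is the model of F\'elix-Medina et al.\ (2015), with site effects $\alpha_i=\mu+\ln p_i$.

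\subsection{Likelihood function and estimators}

Up to constants, the unconditional and conditional log-likelihoods used by F\'elix-Medina (2015) are
\begin{align*}
\ell(t,\xi)&=\ln\frac{t!}{(t-D)!}+(t-D)\ln[(1-f)\pi_0(\xi)]+\sum_{j\text{ observed}}\ln\pi^{(l_j)}_{X_j}(\xi),\\
\ell_C(\xi)&=\sum_{j\text{ observed}}\ln\pi^{(l_j)}_{X_j}(\xi)-R\ln[1-\pi_0(\xi)].
\end{align*}
The first is derived from a multinomial model for the $M_i$, which we do not assume to be true.

The UMLE $(\hat\tau^{U},\hat\xi^{U})$ is any measurable global maximizer of $\ell$ over $\xi$ and integers $t\ge D$. The ratio of the likelihoods at $t$ and $t-1$ is $t(1-f)\pi_0/(t-D)$, whence
\begin{equation}\label{umle}
\Bigl|\hat\tau^U-\frac{D}{1-(1-f)\pi_0(\hat\xi^U)}\Bigr|\le1 .
\end{equation}
The CMLE $\hat\xi^C$ is any measurable global maximizer of $\ell_C$. From it we obtain the CMLE of $\tau$ and an auxiliary estimator that does not use $f$:
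\begin{equation}\label{cmle}
\hat\tau^C=\Bigl\lfloor\frac{D}{1-(1-f)\pi_0(\hat\xi^C)}\Bigr\rfloor,
\qquad
\tilde\tau=M+\frac{R}{1-\pi_0(\hat\xi^C)} .
\end{equation}

\section{Asymptotic properties of the estimators}

We first prove a limit theorem for approximate solutions of the likelihood equations of the general model. Next we prove consistency in the Rasch model. We then show that the UMLE and CMLE approximately solve the equations of the Rasch model with \emph{known} $p$, so that the first theorem applies to them. We end with efficiency and with the estimation of $\tau_1+\tau_2$.

\subsection{Basic assumptions}

All limits are taken as $\tau\to\infty$, and $n$ and $N$ may depend on $\tau$. About the initial sample we assume the following.
\begin{description}
\item[A.] $f\to f_0\in[0,1)$, and $Z_M=\tau^{-1/2}(M-f\tau)\toD N(0,\kappa f_0(1-f_0))$ for some $\kappa\ge0$.
\end{description}
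This is trivial for $U_2$. For multinomial sizes the limit of $Z_M$ holds with $\kappa=1$, whatever $n$ and $N$ are. It also holds for nonrandom sizes if
\begin{equation}\label{design}
N\to\infty,\quad 0<f_0<1,\quad \frac1\tau\sum_{i=1}^N\Bigl(M_i-\frac\tau N\Bigr)^2\to\kappa,\quad \frac1\tau\max_{i\le N}\Bigl(M_i-\frac\tau N\Bigr)^2\to0 .
\end{equation}
Indeed, $\Var M=f(1-f)NS^2$, where $S^2=\sum_1^N(M_i-\tau/N)^2/(N-1)$. For $\kappa=0$ we use Chebyshev's inequality. For $\kappa>0$ we use the theorem of H\'ajek (1960), by which the standardized total $M$ is asymptotically $N(0,1)$ if $\max_i(M_i-\tau/N)^2/[\min(n,N-n)S^2]\to0$; see Li and Ding (2017, Theorem 1).

For the general model let $s_j(\theta)=\nabla\ln\pi^{(l_j)}_{X_j}(\theta)$ and $s_\emptyset(\theta)=\nabla\ln\pi_0(\theta)$. Unless otherwise indicated, sums over $j$ include all $\tau$ people.
\begin{description}
\item[B.] On a ball of fixed radius about $\theta^*$, each $\pi_x^{(l)}$ is either identically zero or positive and twice continuously differentiable. There are constants $y\in(0,1)$, $b\in\mathbb R^q$ and a matrix $I$ such that
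\[
\frac1\tau\sum_j\Var(s_j(\theta^*)\mid\cS)\toP I,\qquad
\frac1\tau\sum_jE\bigl(\|s_j(\theta^*)\|^3+\|\nabla s_j(\theta^*)\|^2\mid\cS\bigr)=O_p(1),
\]
and, for every sequence $\epsilon_\tau\to0$,
\[
\sup_{\|\theta-\theta^*\|\le\epsilon_\tau}\Bigl\{\frac1\tau\Bigl\|\sum_j[\nabla s_j(\theta)-\nabla s_j(\theta^*)]\Bigr\|+|\pi_0(\theta)-y|+\|s_\emptyset(\theta)-b\|\Bigr\}\toP0 .
\]
\end{description}

For the Rasch model we will deduce B from the following conditions, in which $\rho(u)=1+|u|+e^u$.
\begin{description}
\item[(R1)] $\Theta$ is compact. For $\theta$ in a neighborhood of $\Theta$, $g_\theta(u)$ is positive and of class $C^3$ in $(\theta,u)$. The first coordinate of $\theta$ is a location parameter.
\item[(R2)] On $\Theta$, the $\theta$-derivatives of $\ln g_\theta$ of orders one to three are bounded by $C\rho^C$ for some $C$. For every $r$, $\int\rho^r\sup_\Theta g_\theta\,du<\infty$.
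\item[(R3)] $\sup_\Theta\partial\ln g_\theta(u)/\partial u\to-\infty$ as $u\to+\infty$.
\item[(R4)] $\theta^*\toP\theta_0$, an interior point of $\Theta$. We have $g_\theta\ne g_{\theta_0}$ for $\theta\neq\theta_0$, and the components of $\nabla\ln g_{\theta_0}$ are linearly independent functions of $u$.
\item[(R5)] $\max_ip_i^*\toP0$ and $\max_{i\le n}M_i/\tau\toP0$.
\item[(R6)] For some constant $a$, $(\max_ip_i^*)^a\le\min_ip_i^*+1/\tau$ with probability tending to one.
\end{description}

\begin{remark}\rm
The conditions on $g_\theta$ hold for the normal family with any compact $\Theta\subset\mathbb R\times(0,\infty)$. In that case (R4) requires $\sum_ie^{\alpha_i}$ to converge, so that the observed and the unobserved fractions of the population both stay positive. Condition (R6) holds if the differences $\alpha_i-\alpha_{i'}$ are bounded and $n\to\infty$ at any rate. It also holds, with no lower bound on the $p_i^*$, if $\max_ip^*_i\le\tau^{-\epsilon}$ for some $\epsilon>0$. For example, let the $M_i$ be bounded and satisfy \eqref{design}, and let $e^{\alpha_i}$ be a constant multiple of $M_i/\tau$. Then $n$ is of order $\tau$, and the expected number of links of a site is bounded and roughly proportional to its size.
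\end{remark}

\subsection{Asymptotic multivariate normal distribution of estimators of $(\tau,\theta^*)$}

Let $\mathbf e=(1,0,\dots,0)'\in\mathbb R^{q+1}$. For $\gamma\ge0$ define
\[
v_0=\frac{(1-f_0)y}{1-y},\qquad d=\frac{f_0}{1-f_0},\qquad
J_\gamma=\begin{pmatrix}v_0^{-1}+\gamma d&-b'\\-b&I\end{pmatrix}.
\]
The number $\gamma$ will be the weight given to the site sizes. The UMLE corresponds to $\gamma=1$, and $(\tilde\tau,\hat\theta^C)$ to $\gamma=0$.

\begin{theorem}
Assume A and B, and let $J_\gamma$ be non-singular. Let $(\hat t,\hat\theta)$ be estimators, put $Y=(\tau^{-1/2}(\hat t-\tau),\tau^{1/2}(\hat\theta-\theta^*)')'$, and suppose that
\begin{description}
\item[(i)] $\hat\theta-\theta^*\toP0$;
\item[(ii)] $(\hat t-M)[1-\pi_0(\hat\theta)]-R+\gamma\pi_0(\hat\theta)(f\hat t-M)=o_p(\tau^{1/2})(1+\|Y\|)$;
\item[(iii)] $\sum_js_j(\hat\theta)+(\hat t-\tau)s_\emptyset(\hat\theta)=o_p(\tau^{1/2})(1+\|Y\|)$.
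\end{description}
Then
\begin{equation}\label{expansion}
Y=J_\gamma^{-1}\Bigl(Z+\frac{\gamma Z_M}{1-f_0}\,\mathbf e\Bigr)+o_p(1),
\end{equation}
where the conditional law of $Z$ given $\cS$ converges in probability to $N_{q+1}(0,J_0)$. Consequently $Z$ and $Z_M$ are asymptotically independent, and
\[
Y\toD N_{q+1}\bigl(0,\,J_\gamma^{-1}J_{\gamma^2\kappa}J_\gamma^{-1}\bigr).
\]
\end{theorem}

\begin{proof}
We follow the linearization of Sanathanan (1972) and F\'elix-Medina (2015), but center conditionally on $\cS$. Let $\pi_0^*=\pi_0(\theta^*)$, $\hat\pi_0=\pi_0(\hat\theta)$, and
\[
V_j=\Bigl(1\{l_j=0\}\frac{\pi_0^*-1\{X_j=\emptyset\}}{(1-f_0)y},\ s_j(\theta^*)'\Bigr)',
\qquad Z=(Z_R,Z_s')'=\tau^{-1/2}\sum_jV_j .
\]
Given $\cS$, the $V_j$ are independent with mean zero. If $l_j=0$, the first component has variance $\pi_0^*(1-\pi_0^*)/[(1-f_0)y]^2$, and its covariance with $s_j(\theta^*)$ is $-\pi_0^*s_\emptyset(\theta^*)/[(1-f_0)y]$. Since $(\tau-M)/\tau\toP1-f_0$, the conditional covariance matrix of $Z$ tends to $J_0$. Lyapunov's theorem gives the assertion about $Z$.

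Differentiating $\sum_x\pi_x^{(l)}=1$ twice gives $E(\nabla s_j(\theta^*)\mid\cS)=-\Var(s_j(\theta^*)\mid\cS)$. Hence $\tau^{-1}\sum_j\nabla s_j(\theta^*)\toP-I$ by Chebyshev's inequality. By B and (i),
\begin{equation}\label{linear}
\tau^{-1/2}\sum_js_j(\hat\theta)=Z_s-I\tau^{1/2}(\hat\theta-\theta^*)+o_p(1)(1+\|Y\|).
\end{equation}
On the other hand, the left-hand side of (ii) equals
\[
(\hat t-\tau)(1-\hat\pi_0+\gamma f\hat\pi_0)-(\tau-M)(\hat\pi_0-\pi_0^*)-\tau^{1/2}[(1-f_0)yZ_R+\gamma\hat\pi_0Z_M],
\]
and $\hat\pi_0-\pi_0^*=(yb+o_p(1))'(\hat\theta-\theta^*)$. Divide this expression by $\tau^{1/2}(1-f_0)y$, and insert \eqref{linear} in (iii). The two equations become
\[
J_\gamma Y=Z+\gamma Z_M\mathbf e/(1-f_0)+o_p(1)(1+\|Y\|).
\]
Thus $Y=O_p(1)$, and \eqref{expansion} follows. Since $Z_M$ is $\cS$-measurable, the vector in parentheses in \eqref{expansion} is asymptotically normal with covariance matrix $J_0+\gamma^2\kappa d\,\mathbf e\mathbf e'=J_{\gamma^2\kappa}$.
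\end{proof}

\begin{remark}\rm
Let $n$ and $N$ be fixed and the sizes multinomial. Then $J_1$ is the matrix $\Sigma_1^{-1}$ of F\'elix-Medina (2015), and the case $\gamma=\kappa=1$ is his Theorem 1. The case $\gamma=0$, together with \eqref{cexp} below, gives his Theorem 2. We used second derivatives only to obtain \eqref{linear}. For fixed $n$, his proof obtains that expansion from continuous first derivatives, so they suffice here too.
\end{remark}

\subsection{Preliminary results for the Rasch model}

In Subsections 4.3--4.5 we assume A and (R1)--(R6). Our aim is to verify B and (i)--(iii). Every subsequence has a further subsequence along which the limits in (R4) and (R5), the limit $M/\tau\to f_0$, and eventually the inequality in (R6), hold almost surely. We may therefore condition on $\cS$ and treat $\theta^*$, $p^*$ and the $l_j$ as nonrandom.

The letters $c,C$ denote positive constants, which may change from line to line and do not depend on $\tau,i,j,\theta$ or $p$. Inequalities between random quantities are asserted on events whose probabilities tend to one. We take $a\ge4$, as we may, and put
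\[
\delta=\max\{\max_ip_i^*,\tau^{-1/4}\},\qquad\text{so that}\qquad\delta\to0,\quad\delta^a\le\min_ip_i^*+1/\tau .
\]

Let $\nu^{(l)}_{\theta,p}$ be the law of $K_j$ when $l_j=l$. Let
\[
P_\theta(k)=\frac1{k!}\int w^ke^{-w}g_\theta(u)\,du,\qquad P_0=P_{\theta_0},\qquad y=P_0(0),\qquad b=\nabla\ln P_\theta(0)\big|_{\theta_0},
\]
and let $I$ be the Fisher information of the family $P_\theta$ at $\theta_0$. For a law $\nu$ on $\{0,1,\dots\}$ put $\tilde\nu(k)=\nu(k)/[1-\nu(0)]$, $k\ge1$.

We will use the elementary bounds
\begin{gather}
0\le w-H_l(w;p)\le(w+w^2)\max_ip_i,\qquad c\le\pi_0(\theta,p)\le1-c,\label{H}\\
\|\nu^{(l)}_{\theta,p}-\nu^{(0)}_{\theta,p}\|_{TV}\le Cp_l\quad(l\ge1),\qquad\|\nu^{(0)}_{\theta,p}-P_\theta\|_{TV}\le C\max_ip_i.\label{TV}
\end{gather}
Those in \eqref{H} follow from $0\le z-\ln(1+z)\le z^2$ and $\ln(1+w)\le H_0\le w$. For \eqref{TV}, condition on $W$ and use $\psi(z)\le z$, together with the fact that the Bernoulli$(\psi(z))$ and Poisson$(z)$ laws are at distance at most $Cz^2$.

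\begin{lemma}
\begin{description}
\item[(a)] For each $r$, $\sum_j(K_j+2)^r\le C_r\tau$.
\item[(b)] For each $k$, the proportion of people with $K_j=k$ and $l_j=0$ tends in probability to $(1-f_0)P_0(k)$. The proportion with $K_j=k$ and $l_j\ne0$ tends to $f_0P_0(k)$.
\item[(c)] $c\tau\le T\le C\tau$, $\max_iT_i\le C\tau\delta$, and $T_i\ge\tau\delta^{4a}$ whenever $T_i>0$. If $\tau\delta^{4a}>1$, then $p_i^*\ge\delta^a/2$ and $T_i\ge c\tau\delta^a$ for all $i$.
\end{description}
\end{lemma}

\begin{proof}
The $r$-th factorial moment of $K_j$ is at most $EW_j^r$, so all moments of $K_j$ are bounded. Chebyshev's inequality and \eqref{TV} give (a), (b) and the bounds on $T$.

Since $p\psi(w)\le\psi(pw)\le pw$ for $0\le p\le1$, we have $c\tau p_i^*\le ET_i\le C\tau p_i^*$. Moreover $\sum_i\Var T_i\le ET\le C\tau$, so that $\max_i|T_i-ET_i|=O_p(\tau^{1/2})$. This gives the upper bound on $T_i$. If $\tau\delta^{4a}\le1$, the lower bound is trivial. Otherwise $\delta^a>\tau^{-1/4}$. Then $p_i^*\ge\delta^a/2$, and $ET_i\ge c\tau\delta^a\ge c\tau^{3/4}$ dominates the fluctuations.
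\end{proof}

Let $E_{j,\theta,p}$ denote expectation under the density in $u$ proportional to $w^{K_j}e^{-H_{l_j}(w;p)}g_\theta(u)$. At $(\theta^*,p^*)$ this is the conditional law of $\beta_j$ given $X_j$. We write $E_{\emptyset,\theta,p}$ when $K_j=l_j=0$. By \eqref{H}, if $K_j=0$ this density lies between $e^{-w}g_\theta$ and $Cg_\theta$.

Fix $C_0\ge1$ and $0<c_0\le1/2$. Let $\cP$ be the set of points $p$ of the simplex such that $\max_ip_i\le C_0\delta$ and, in case $\tau\delta^{4a}>1$, also $\min_ip_i\ge c_0\delta^a$. This set is convex and contains $p^*$. Call person $j$ \emph{ordinary} if $4C_0\delta(K_j+1)\le1$. By Lemma 1(a), for every $m$,
\begin{equation}\label{heavy}
\#\{j:j\text{ is not ordinary}\}\le C_m\tau\delta^m .
\end{equation}

\begin{lemma}
For each $r>0$ there is a $C$ such that $E_{j,\theta,p}\,\rho^r\le C(K_j+2)^C$ for all $j$, $\theta\in\Theta$ and $p\in\cP$. For ordinary $j$ the bound requires only $\max_ip_i\le C_0\delta$.
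\end{lemma}

\begin{proof}
Let $k=K_j$, $l=l_j$ and $\phi(u)=w^ke^{-H_l(w;p)}$. Then
\[
(\ln\phi)'(u)=k-\sum_{i\ne l}\psi(p_iw)\le k.
\]
Define $u_0$ by $e^{u_0}=C_1(k+2)^{a+1}$, with $C_1\ge4$ large. We claim that $\phi(u)\le e\phi(u_0)$ for $u\ge u_0$.

Suppose $j$ is ordinary. At $w=4(k+1)$ all $p_iw$ are at most 1, so $\sum_{i\ne l}\psi(p_iw)\ge(3/4)(w/2)\ge k$. Hence $\phi$ decreases beyond that point, and the claim holds. If $\tau\delta^{4a}\le1$, everybody is ordinary, by \eqref{heavy} with $m=4a+1$. In the remaining case $j$ is not ordinary and $\min_ip_i\ge c_0\delta^a\ge c(k+2)^{-a}$. Then
\[
(\ln\phi)'(u)\le\sum_{i\in X_j}\frac1{1+p_iw}\le C(k+2)^{a+1}e^{-u},
\]
and the claim follows by integration.

We also have $\phi\ge\phi(u_0)/e$ on $[u_0-1/(k+1),u_0]$. By (R3), for large $C_1$ the function $e^{(r+1)u}g_\theta(u)$ decreases on $[u_0-1,\infty)$. Therefore
\[
\int_{u_0}^\infty w^r\phi g_\theta\,du\le e\,\phi(u_0)e^{ru_0}g_\theta(u_0),\qquad
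\int\phi g_\theta\,du\ge\frac{\phi(u_0)g_\theta(u_0)}{e(k+1)},
\]
and $E_{j,\theta,p}w^r\le[1+e^2(k+1)]e^{ru_0}$. Finally, $|u|^r1\{u<0\}$ is a decreasing function and $w^k$ an increasing one. The expectation of the former is thus at most its value for $k=0$, which is bounded.
\end{proof}

\begin{lemma}
\begin{description}
\item[(a)] If $\tilde P_\theta=\tilde P_0$, then $\theta=\theta_0$.
\item[(b)] $J_\gamma$ is positive definite for all $\gamma\ge0$, and $b\ne0$.
\item[(c)] The model $\theta\mapsto\pi_x^{(l)}(\theta,p^*)$ satisfies B with the above $y$, $b$ and $I$.
\end{description}
\end{lemma}

\begin{proof}
Suppose $h$ is integrable and $\int w^ke^{-w}h(u)\,du=0$ for all $k\ge1$. The function $z\mapsto\int we^{(z-1)w}h(u)\,du$ is analytic for $\operatorname{Re}z<1$, and all its Taylor coefficients at 0 vanish. By the uniqueness of Laplace transforms, $h=0$ almost everywhere.

In (a) this applies to $h=g_\theta-\lambda g_{\theta_0}$ for a suitable constant $\lambda$. Integration gives $\lambda=1$, and (R4) gives $\theta=\theta_0$.

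For (b), let $\tilde I$ be the Fisher information of $\tilde P_\theta$ at $\theta_0$. If $x'\tilde Ix=0$, the same fact applies to $h=x'\nabla g_{\theta_0}-\lambda g_{\theta_0}$ for some $\lambda$. Integration gives $\lambda=0$, and (R4) gives $x=0$. Splitting the information in $K$ according to whether $K=0$, we get $I=(1-y)\tilde I+ybb'/(1-y)$. Hence the Schur complement $I-v_0bb'$ is at least $(1-y)\tilde I$, and $J_\gamma\ge J_0>0$. The first coordinate of $b$ is $-P_0(1)/y\ne0$.

For (c), we have $s_j(\theta)=E_{j,\theta,p^*}\nabla\ln g_\theta$. By (R2), $s_j$ and its first two derivatives are bounded by $CE_{j,\theta,p^*}\rho^C$. At $\theta^*$, Jensen's inequality shows that they have bounded moments of all orders. By Lemmas 1(a) and 2, $\sum_j\sup_\theta\|\nabla^2s_j(\theta)\|\le C\tau$, which gives the required equicontinuity.

Now fix $k$ and let $\theta\to\theta_0$. By \eqref{H} and dominated convergence, the value of $s_j(\theta)$ on $\{K_j=k\}$ tends to $\nabla\ln P_\theta(k)|_{\theta_0}$, uniformly in $l_j$. By \eqref{TV}, $\nu^{(l)}_{\theta,p^*}(k)\to P_0(k)$ uniformly in $l$. The event $\{K_j>m\}$ contributes at most $Cm^{-1/2}$ to $E\|s_j(\theta^*)\|^2$, by the Cauchy--Schwarz inequality. The remaining limits in B follow.
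\end{proof}

\subsection{Consistency of the UMLE and CMLE}

By compactness, \eqref{umle} and \eqref{H}, both estimators exist. The dimension of $p$ may be of order $\tau$, so we cannot rely on a uniform law of large numbers over the simplex. Instead we use the classical factorization of the Rasch likelihood obtained by conditioning on the $K_j$ (see Andersen, 1970).

Let $e_k$ be the $k$-th elementary symmetric polynomial, and let $p_{-l}$ be $p$ without its $l$-th coordinate, with $p_{-0}=p$. Then $\ell_C(\theta,p)=Q(p)+\Lambda(\theta,p)$, where
\[
Q(p)=\sum_j\ln\frac{p^{X_j}}{e_{K_j}(p_{-l_j})},\qquad
\Lambda(\theta,p)=\sum_{l_j\ne0}\ln\nu^{(l_j)}_{\theta,p}(K_j)+\sum_{l_j=0,\,K_j\ge1}\ln\tilde\nu^{(0)}_{\theta,p}(K_j).
\]
We need only consider points $p$ with $p_i>0$ whenever $T_i>0$, since the likelihood vanishes elsewhere. Put $Q_0=\sum_iT_i\ln(T_i/T)+\sum_j\ln K_j!$, with $0\ln0=0$.

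\begin{lemma}
Simultaneously for all such $p$,
\[
Q(p)\le Q_0-c\tau\max_ip_i+C\tau\delta^{1/2}\ln(1/\delta).
\]
\end{lemma}

\begin{proof}
Let $L=\lceil\delta^{-1/2}\rceil$. By Lemma 1(c), $p$ has at least $c/\delta>L$ positive coordinates. Let $B$ index the $L$ largest coordinates, and let $p_{(L)}$ be the smallest of these. Define
\[
z=\sum_i\min(p_i,p_{(L)}),\qquad r_i=\min(p_i,p_{(L)})/z .
\]
Then $r$ is a probability vector, $r_i\le1/L$, and $p_i\ge zr_i$ with equality outside $B$. Moreover $z\le1$ and $z\le1-\max_ip_i+1/L$.

Consider a person with $X_j=x$, $l_j=l$ and $k=|x|\le L/2$. Let $k'=|x\setminus B|$, and let $r^\circ$ be $r$ without the coordinates in $(x\cap B)\cup\{l\}$. Keeping only the monomials that contain $x\cap B$, we get
\[
e_k(p_{-l})\ge p^{x\cap B}z^{k'}e_{k'}(r^\circ).
\]
Now $k'!\,e_{k'}(r^\circ)$ is the probability that $k'$ independent draws from $r$ are distinct and avoid $(x\cap B)\cup\{l\}$. Each draw must avoid at most $k$ indices, so this probability is at least $(1-k/L)^k\ge e^{-2k^2/L}$. Thus
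\begin{equation}\label{cond}
p^x/e_k(p_{-l})\le k!\,r^{x\setminus B}e^{2k^2/L}.
\end{equation}

If $l=0$ and $x=\{i\}$ with $i\notin B$, the left-hand side equals $zr_i$, so we gain a factor $z$ in \eqref{cond}. By Lemma 1(b,c), the number of such people is at least $c\tau-CL\tau\delta\ge c\tau/2$. For people with $K_j>L/2$ we bound the left-hand side of \eqref{cond} by 1.

For $i\notin B$, let $T_i'$ be the number of links of site $i$ to people with $K_j\le L/2$. Let $T_i'=0$ for $i\in B$, and $T'=\sum_iT_i'$. Summing over people and using Lemma 1(a), we obtain
\[
Q(p)\le\sum_iT_i'\ln r_i+\sum_j\ln K_j!-c\tau\max_ip_i+C\tau/L .
\]
By the information inequality, $T_i'\le T_i$ and $T'\ln(T/T')\le T-T'$,
\[
\sum_iT_i'\ln r_i\le\sum_iT_i'\ln\frac{T_i'}{T'}\le\sum_iT_i\ln\frac{T_i}T+(T-T')\Bigl(1+\max_{T_i>0}\ln\frac T{T_i}\Bigr).
\]
By Lemma 1, the last maximum is at most $C\ln(1/\delta)$, and
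\[
T-T'\le L\max_iT_i+(2/L)\sum_jK_j^2\le C\tau\delta^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}
Assume A and (R1)--(R6). Both the UMLE and the CMLE satisfy $\hat\theta\toP\theta_0$, $\max_i\hat p_i\toP0$ and $\hat\tau/\tau\toP1$.
\end{theorem}

\begin{proof}
Let $\bar p_i=T_i/T$. We first show that both estimators satisfy
\begin{equation}\label{near}
\ell_C(\hat\theta,\hat p)\ge\ell_C(\theta_0,\bar p)-o_p(\tau).
\end{equation}
This is clear for the CMLE. For the UMLE put $z=(1-f)\pi_0(\xi)$, and note that
\[
\frac{t!}{(t-D)!}z^{t-D}=D!\,(1-z)^{-D}\Pr\{\mathrm{Bin}(t,1-z)=D\}.
\]
For $t=\lfloor D/(1-z)\rfloor\le C\tau$, the point $D$ is a mode of this binomial law, so its probability is at least $1/(t+1)$. Hence, uniformly in $\xi$,
\[
\max_t\ell(t,\xi)=\ln D!+\ell_C(\xi)+F(\pi_0(\xi))+O(\ln\tau),
\]
where $F(x)=R\ln(1-x)-D\ln[1-(1-f)x]$. By Lemma 1(b), $F/\tau$ converges in probability, uniformly on $[c,1-c]$, to a function with derivative
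\[
\frac{f_0(1-f_0)(y-x)}{(1-x)[1-(1-f_0)x]} .
\]
The limit is therefore maximal at $y$. Since $\pi_0(\theta_0,\bar p)\toP y$ by \eqref{TV} and Lemma 1(c), inequality \eqref{near} follows.

Let $\mathcal N$ be the set of laws on $\{0,1,\dots\}$ with mean at most $C$ and mass at most $1-c$ at zero. It is compact in total variation, and for suitable $c,C$ it contains all the laws $\nu^{(0)}_{\theta,p}$ and $P_\theta$. For $0<\epsilon<1$ define on $\mathcal N$ the continuous function
\[
\Phi_\epsilon(\nu)=f_0\sum_{0\le k\le1/\epsilon}P_0(k)\ln[\nu(k)\vee\epsilon]+(1-f_0)\sum_{1\le k\le1/\epsilon}P_0(k)\ln[\tilde\nu(k)\vee\epsilon].
\]
As $\epsilon\downarrow0$, $\Phi_\epsilon$ decreases to a function $\Phi$. Since $P_0(k)\ge c/k!$, the value $\Phi(P_0)$ is finite. By the information inequality, $\Phi(\nu)\le\Phi(P_0)$, with equality only if $\tilde\nu=\tilde P_0$.

Since $H_l\le w$, we have $\pi_x^{(l)}(\theta_0,\bar p)\ge\bar p^{\,x}|x|!\,P_0(|x|)$, and in particular $\pi_0(\theta_0,\bar p)\ge y$. Together with Lemma 1(a,b) and $|\ln P_0(k)|\le C(k+1)^2$, this gives
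\[
\ell_C(\theta_0,\bar p)\ge Q_0+\tau\Phi(P_0)-o_p(\tau).
\]
To bound $\Lambda$ from above, discard the terms with $K_j>1/\epsilon$ and replace each remaining probability by its maximum with $\epsilon$. Then replace $\nu^{(l_j)}$ by $\nu^{(0)}$. By \eqref{TV}, the last step costs at most $C\epsilon^{-1}\sum_lM_lp_l\le C\epsilon^{-1}\max_lM_l=o(\tau)$. Lemma 1(b) now gives
\[
\Lambda(\theta,p)\le\tau\Phi_\epsilon(\nu^{(0)}_{\theta,p})+o_p(\tau)\quad\text{uniformly in }(\theta,p).
\]
Combining these two bounds with \eqref{near} and Lemma 4, we get, for each $\epsilon$,
\begin{equation}\label{key}
c\max_i\hat p_i+\Phi(P_0)\le\Phi_\epsilon\bigl(\nu^{(0)}_{\hat\theta,\hat p}\bigr)+o_p(1).
\end{equation}

When continuous functions decrease pointwise on a compact set, their maxima decrease to the maximum of the limit. Thus $\max_{\mathcal N}\Phi_\epsilon\downarrow\Phi(P_0)$, and \eqref{key} yields $\max_i\hat p_i\toP0$. By \eqref{TV} we may then replace $\nu^{(0)}_{\hat\theta,\hat p}$ by $P_{\hat\theta}$ in \eqref{key}. On any compact subset of $\Theta$ that excludes $\theta_0$, the same fact and Lemma 3(a) give $\max_\theta\Phi_\epsilon(P_\theta)<\Phi(P_0)$ for small $\epsilon$. Hence $\hat\theta\toP\theta_0$.

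Finally, $\pi_0(\hat\theta,\hat p)\toP y$ and $D/\tau\toP1-(1-f_0)y$. So $\hat\tau/\tau\toP1$ by \eqref{umle} and \eqref{cmle}.
\end{proof}

\subsection{Asymptotic distributions of the UMLE and CMLE}

Define
\[
v=[J_0^{-1}]_{11}=v_0+v_0^2\,b'(I-v_0bb')^{-1}b,\qquad
\sigma^2(\gamma)=v\,\frac{1+\gamma^2\kappa dv}{(1+\gamma dv)^2}.
\]
By Lemma 3(b), $v>v_0$.

\begin{theorem}
Assume A and (R1)--(R6). In the Rasch model with unknown site effects:
\begin{description}
\item[(a)] $[\tau^{-1/2}(\hat\tau^U-\tau),\tau^{1/2}(\hat\theta^U-\theta^*)]\toD N_{q+1}(0,J_1^{-1}J_\kappa J_1^{-1})$. The first component has limiting variance $\sigma_U^2=\sigma^2(1)$.
\item[(b)] $[\tau^{-1/2}(\tilde\tau-\tau),\tau^{1/2}(\hat\theta^C-\theta^*)]\toD N_{q+1}(0,J_0^{-1})$, and this vector is asymptotically independent of $Z_M$.
\item[(c)] $[\tau^{-1/2}(\hat\tau^C-\tau),\tau^{1/2}(\hat\theta^C-\theta^*)]$ has a centered multivariate normal limit. The first component has limiting variance $\sigma_C^2=\sigma^2(v_0/v)$.
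\end{description}
These are the same limits that Theorem 1 gives when $p^*$ is known.
\end{theorem}

\begin{proof}
Let $(\hat t,\hat\theta,\hat p)$ be either the UMLE, with $\gamma=1$, or $(\tilde\tau,\hat\theta^C,\hat p^C)$, with $\gamma=0$. We verify the conditions of Theorem 1 for the model with $p=p^*$. By Lemma 3 and Theorem 2, only (ii) and (iii) remain. Write $\hat E_j=E_{j,\hat\theta,\hat p}$ and $E_j^*=E_{j,\theta^*,p^*}$. By \eqref{umle}, \eqref{cmle}, \eqref{H} and Lemma 1(b), both $\hat t-D$ and $\tau-D$ lie between $c\tau$ and $C\tau$.

\emph{Step 1: the likelihood equations.} By Theorem 2, $\hat\theta$ is interior to $\Theta$. In \eqref{rasch}, multiplying $p$ by a constant is equivalent to shifting the location parameter. Hence the likelihood is stationary in $\theta$ and in each positive $p_i$, with no Lagrange multiplier. For the CMLE, the derivative of $-R\ln(1-\pi_0)$ at the estimate is $\hat t-D$ times that of $\ln\pi_0$. For both estimators we therefore get
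\begin{gather}
\sum_j\hat E_j\nabla\ln g_{\hat\theta}+(\hat t-\tau)\hat E_\emptyset\nabla\ln g_{\hat\theta}=0,\label{eqtheta}\\
T_i=\sum_{j\text{ observed},\ l_j\ne i}\hat E_j\psi(\hat p_iw)+(\hat t-D)\hat E_\emptyset\psi(\hat p_iw).\label{eqp}
\end{gather}
Equation \eqref{eqp} also holds if $\hat p_i=0$, because then $T_i=0$.

\emph{Step 2: $\hat p\in\cP$.} We have $\hat E_\emptyset\psi(\hat p_iw)\ge\hat p_i\hat E_\emptyset\psi(w)\ge c\hat p_i$. So \eqref{eqp} gives $\hat p_i\le CT_i/\tau\le C_0\delta$ for a suitable $C_0$. Suppose now that $\tau\delta^{4a}>1$. In \eqref{eqp}, use $\psi(z)\le z$ and Lemma 2 for the ordinary people and for the last term. For the other people use $\psi\le1$ and \eqref{heavy}. With Lemma 1 we obtain
\[
c\tau\delta^a\le T_i\le C\tau\hat p_i+C\tau\delta^{a+1}.
\]
Thus $\hat p_i\ge c_0\delta^a$ for a suitable $c_0$. Lemma 2 therefore applies on the whole segment from $p^*$ to $\hat p$.

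\emph{Step 3: the dependence on $p$ is weak.} Let $\Delta=\hat p-p^*$, with the convention $\Delta_0=0$. Let $p(s)=p^*+s\Delta$ for $0\le s\le1$. Because $\sum_i\Delta_i=0$, the leading terms cancel in the derivative
\[
\dot H_l:=\frac{\partial}{\partial s}H_l(w;p(s))=\sum_{i\ne l}\frac{\Delta_iw}{1+p_i(s)w}
=-\Delta_lw-w^2\sum_{i\ne l}\frac{\Delta_ip_i(s)}{1+p_i(s)w}.
\]
The Euclidean norm of $p(s)$ is at most $(C_0\delta)^{1/2}$, so $|\dot H_l|\le C(|\Delta_l|+\delta^{1/2}\|\Delta\|)\rho^2$.

Let $\chi$ be any function with $|\chi|\le\rho^r$. The derivative of $E_{j,\theta,p(s)}\chi$ in $s$ is $-\Cov(\chi,\dot H_{l_j})$, and its gradient in $\theta$ is $\Cov(\chi,\nabla\ln g_\theta)$. Both covariances are taken under $E_{j,\theta,p(s)}$. By Lemma 2, simultaneously for all such $\chi$,
\begin{align}
|\hat E_j\chi-E_{j,\hat\theta,p^*}\chi|&\le C(K_j+2)^C\bigl(|\Delta_{l_j}|+\delta^{1/2}\|\Delta\|\bigr),\label{pert}\\
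|E_{j,\hat\theta,p^*}\chi-E_j^*\chi|&\le C(K_j+2)^C\|\hat\theta-\theta^*\|.\notag
\end{align}
By the Cauchy--Schwarz inequality and Lemma 1(a),
\[
\sum_j(K_j+2)^C|\Delta_{l_j}|\le C\tau^{1/2}\Bigl(\sum_lM_l\Delta_l^2\Bigr)^{1/2}.
\]
Put $\eta=\delta^{1/2}+(\max_{l\le n}M_l/\tau)^{1/2}$, which tends to zero. Then
\begin{equation}\label{sums}
\sum_j|\hat E_j\chi-E_{j,\hat\theta,p^*}\chi|\le C\tau\eta\|\Delta\|,\qquad
\sum_j|E_{j,\hat\theta,p^*}\chi-E_j^*\chi|\le C\tau^{1/2}\|Y\|.
\end{equation}
The bound on $\dot H_0$ also gives
\begin{equation}\label{pi0}
|\pi_0(\hat\theta,\hat p)-\pi_0(\hat\theta,p^*)|\le C\eta\|\Delta\|.
\end{equation}

\emph{Step 4: a bound for $\|\Delta\|$ that does not involve $n$.} Let
\[
\zeta_i=\sum_{j:\,l_j\ne i}\bigl[1\{i\in X_j\}-E_j^*\psi(p_i^*w)\bigr].
\]
The summands are independent and centered. Each is the difference of two variables with values in $[0,1]$ and common mean at most $Cp_i^*$. Hence $E\zeta_i^2\le C\tau p_i^*$, and $\|\zeta\|=O_p(\tau^{1/2})$.

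Substituting \eqref{eqp} for $T_i$, we find
\begin{align*}
\zeta_i={}&\Delta_i\sum_{j:\,l_j\ne i}\hat E_j\frac{w}{(1+\hat p_iw)(1+p_i^*w)}\\
&+\sum_{j:\,l_j\ne i}(\hat E_j-E_j^*)\psi(p_i^*w)+(\hat t-\tau)\hat E_\emptyset\psi(\hat p_iw).
\end{align*}
The coefficient of $\Delta_i$ is at least $(\tau-D)\hat E_\emptyset[w/(1+w)^2]\ge c\tau$. Since $\psi(p_i^*w)\le p_i^*\rho$, by \eqref{sums} the second sum is at most $Cp_i^*(\tau\eta\|\Delta\|+\tau^{1/2}\|Y\|)$ in absolute value. The last term is at most $C\hat p_i\tau^{1/2}\|Y\|$ in absolute value. Taking Euclidean norms over $i$, and using $\|p^*\|,\|\hat p\|\le1$, we get
\[
c\tau\|\Delta\|\le\|\zeta\|+C\tau\eta\|\Delta\|+C\tau^{1/2}\|Y\|.
\]
Since $\eta\to0$, it follows that
\begin{equation}\label{rate}
\tau\|\Delta\|=O_p(\tau^{1/2})(1+\|Y\|).
\end{equation}

\emph{Step 5: conclusion.} Evaluate the left-hand sides of (ii) and (iii) with $\hat p$ in place of $p^*$. The first is at most 1 in absolute value, by \eqref{umle} or \eqref{cmle}. The second is zero, by \eqref{eqtheta}. By \eqref{pert}--\eqref{pi0} and $\hat t\le C\tau$, replacing $\hat p$ by $p^*$ changes each of them by at most $C\tau\eta\|\Delta\|$. By \eqref{rate}, this is $o_p(\tau^{1/2})(1+\|Y\|)$. Thus Theorem 1 applies, and gives the joint limits in (a) and (b).

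Since $J_\gamma=J_0+\gamma d\,\mathbf e\mathbf e'$, we have $\mathbf e'J_\gamma^{-1}=\mathbf e'J_0^{-1}/(1+\gamma dv)$. The first component of \eqref{expansion} is therefore
\begin{equation}\label{mix}
\frac{\tau^{-1/2}(\tilde\tau-\tau)+\gamma vZ_M/(1-f_0)}{1+\gamma dv}+o_p(1),
\end{equation}
whose limiting variance is $\sigma^2(\gamma)$. This completes (a).

For (c), write $\hat\pi_0=\pi_0(\hat\xi^C)$. By \eqref{cmle}, $D=(1-\hat\pi_0)\tilde\tau+\hat\pi_0M$, and so
\begin{equation}\label{cexp}
\tau^{-1/2}(\hat\tau^C-\tau)=\frac{(1-y)\tau^{-1/2}(\tilde\tau-\tau)+yZ_M}{1-y+f_0y}+o_p(1).
\end{equation}
This is \eqref{mix} with $\gamma=v_0/v$. Hence (c) follows from (b).
\end{proof}

\begin{remark}\rm
F\'elix-Medina (2015, Subsection 4.5.2) states that the CMLE of $(\tau_1,\theta_1^*)$ has no joint normal limit, on the ground that it fails a hypothesis of his Theorem 1. That hypothesis is only sufficient. Our Theorem 1 with $\gamma=0$, together with \eqref{cexp}, gives a joint normal limit in his setting as well.
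\end{remark}

\subsection{Comparison of the estimators and a lower bound}

If $f_0=0$, as happens for $U_2$, then $\sigma_U^2=\sigma_C^2=v$. Suppose that $f_0>0$. By \eqref{mix}, the UMLE and the CMLE are asymptotically weighted means of two independent estimators. These are $\tilde\tau$, with limiting variance $v$, and $M/f$, with limiting variance $\kappa/d$. The best weighted mean corresponds to $\gamma=1/\kappa$, or to $M/f$ itself if $\kappa=0$, and has limiting variance
\[
\sigma_E^2=\frac{\kappa v}{\kappa+dv}.
\]
Thus $\sigma_E^2<\sigma_U^2$ unless $\kappa=1$, and $\sigma_E^2<\sigma_C^2$ unless $\kappa=v/v_0$.

To compare the UMLE with the CMLE, put $x=dv$ and $x_0=dv_0$, so that $x_0<x$. Then
\[
\sigma_U^2-\sigma_C^2=\frac{v(x-x_0)\,[\kappa(x+x_0+2xx_0)-x(2+x+x_0)]}{x(1+x)^2(1+x_0)^2}.
\]
Hence the UMLE is more precise than the CMLE exactly when
\[
\kappa<1+\frac{(x-x_0)(1+x)}{x+x_0+2xx_0}.
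\]

We now show that $\sigma_E^2$ cannot be improved under the usual models for the site sizes. Fix $\kappa\ge1$. When the population size is $t$, let $(M_1,\dots,M_N)$ be multinomial with $t$ trials and equal probabilities if $\kappa=1$. If $\kappa>1$, let it be Dirichlet-multinomial with $t$ trials and all parameters equal to $\lambda/N$, where $\lambda=\tau/(\kappa-1)$. These are the laws of independent Poisson and negative binomial sizes given their sum. Assumption A holds at $t=\tau$, because for $\kappa>1$ the variable $M$ is binomial given a Beta$(f\lambda,(1-f)\lambda)$ success probability.

\begin{theorem}
Let the sizes follow this model, with $0<f_0<1$. Assume that B holds with nonrandom $\theta^*$ and that $J_0$ is positive definite. Then every sequence of estimators $\check\tau$ satisfies
\[
\lim_{C\to\infty}\ \liminf_{\tau\to\infty}\ \sup_{|t-\tau|\le C\tau^{1/2},\ \|\theta-\theta^*\|\le C\tau^{-1/2}}\frac{E_{t,\theta}(\check\tau-t)^2}{\tau}\ \ge\ \sigma_E^2 .
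\]
\end{theorem}

\begin{proof}
We compute likelihood ratios under $(\tau,\theta^*)$, uniformly for $|t-\tau|\le C\tau^{1/2}$. The probability of $(M_1,\dots,M_n)$ at $t$, divided by that at $t-1$, is
\[
\Bigl[1+\frac{M-ft}{t-M}\Bigr]\Bigl[1-\frac{M-f(t-1)}{(1-f)(t-1+\lambda)}\Bigr],
\]
where the second factor is absent if $\kappa=1$. Its logarithm is $(M-ft)/[(1-f)\kappa\tau]+O_p(1/\tau)$. The corresponding ratio for the link data at $\theta^*$ is
\[
\frac{(t-M)\pi_0^*}{t-D}=1+\frac{R-(t-M)(1-\pi_0^*)}{t-D}.
\]
Summing logarithms, we see that moving from $\tau$ to $t=\tau+\lfloor h\tau^{1/2}\rfloor$ changes the log-likelihood by
\[
h\Bigl[Z_R+\frac{Z_M}{\kappa(1-f_0)}\Bigr]-\frac{h^2}2\Bigl(\frac1{v_0}+\frac d\kappa\Bigr)+o_p(1).
\]
By B, moving next from $\theta^*$ to $\theta^*+\tau^{-1/2}g$ adds $g'Z_s-g'Ig/2+hb'g+o_p(1)$. With $z=(h,g')'$, the log-likelihood ratio is therefore
\[
z'\Bigl[Z+\frac{Z_M\,\mathbf e}{\kappa(1-f_0)}\Bigr]-\frac12z'J_{1/\kappa}z+o_p(1),
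\]
and the vector in brackets converges in law to $N_{q+1}(0,J_{1/\kappa})$.

The experiment is thus locally asymptotically normal with information $J_{1/\kappa}$. In such an experiment, the local asymptotic minimax quadratic risk for a coordinate of $z$ is at least the corresponding diagonal element of the inverse information (van der Vaart and Wellner, 1996, Theorem 3.11.5). Here that element is $[J_{1/\kappa}^{-1}]_{11}=\sigma_E^2$.
\end{proof}

By Lemma 3, the bound applies under (R1)--(R6) to the Rasch model with known $p^*$ and nonrandom $\theta^*$. It therefore also applies when $p^*$ is unknown.

\subsection{Estimators of $\tau_1+\tau_2$}

Let $\tau_+=\tau_1+\tau_2$, and suppose that $\tau_k/\tau_+\to a_k\in(0,1)$ and that both portions satisfy the assumptions of Theorem 3. The vectors $Z$ of the two portions are conditionally independent given $\cS$, and their conditional limit laws are nonrandom. Hence these two vectors and $Z_M$ are asymptotically independent, even if the link-probabilities depend on the $M_i$. It follows that
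\[
\tau_+^{-1/2}(\hat\tau_1+\hat\tau_2-\tau_+)\toD N(0,\,a_1\sigma_1^2+a_2v_2).
\]
Here $\sigma_1^2$ is the limiting variance of the estimator chosen for $U_1$, and $v_2$ is the value of $v$ for $U_2$.

\section{Estimation of the variances and an adaptive estimator}

In the Rasch model, $y$, $b$ and $I$ depend only on the one-dimensional law $P_\theta$. They are continuous in $\theta$, by the truncation argument in the proof of Lemma 3(c). Replacing $(\theta_0,f_0)$ by $(\hat\theta^C,f)$ therefore gives consistent estimators $\hat v$ and $\hat v_0$. No sum over $2^n$ patterns and no inversion of an $n\times n$ matrix is needed.

To estimate $\kappa$ we use the sample dispersion index
\[
\hat\kappa=\frac1M\sum_{i=1}^n\Bigl(M_i-\frac Mn\Bigr)^2 .
\]
Factors of this kind are a customary correction for extra-Poisson variation; see F\'elix-Medina et al.\ (2015) in the present context. Under \eqref{design}, $\hat\kappa\toP\kappa$. To see this, note that $\tau^{-1}\sum_1^n(M_i-\tau/N)^2$ has mean tending to $f_0\kappa$ and variance at most $\tau^{-2}\sum_1^N(M_i-\tau/N)^4\to0$. Centering at $M/n$ changes it by $Z_M^2/n\toP0$, and $M/\tau\toP f_0$.

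Now define
\[
\hat\tau^E=\frac{\hat\kappa(1-f)\,\tilde\tau+\hat vM}{\hat\kappa(1-f)+\hat vf}.
\]
Under \eqref{design} and (R1)--(R6), Theorem 3(b) and Slutsky's lemma give
\[
\tau^{-1/2}(\hat\tau^E-\tau)\toD N(0,\sigma_E^2).
\]
For $\kappa>0$, each of $\hat\tau^U$, $\hat\tau^C$ and $\hat\tau^E$ yields an interval $\hat\tau\pm z_{1-\alpha/2}\,\hat\sigma\,\hat\tau^{1/2}$ of asymptotic level $1-\alpha$, where $\hat\sigma^2$ is the plug-in estimate of its limiting variance. In contrast, the true limiting variance of the UMLE is $(1+\kappa dv)/(1+dv)$ times the one given by the multinomial model. Intervals based on that model therefore undercover whenever $\kappa>1$.

\section{Conclusions}

The normal approximation for this design does not require large sites of similar sizes. Under the Rasch model it holds with many small sites of unequal sizes, whose propensities to name people are unknown and may depend on their sizes. The sizes enter the limit only through the dispersion index $\kappa$. The relative site effects do not enter it at all.

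Some restrictions remain. In the general model, consistency is a hypothesis of Theorem 1. In the Rasch model the person effects belong to a correctly specified parametric family, and the finite-dimensional parameter $\theta$ is confined to a compact set, although $p$ is unrestricted. We have also assumed that no site is dominant and that the mild condition (R6) holds. The lower bound is proved only for $\kappa\ge1$. Finally, we have not treated the regimes in which the observed fraction of the population tends to zero or to one, nor the accuracy of the approximations in finite samples.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, E.B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{Journal of the Royal Statistical Society B} 32, 283--301.

Coull, B.A. and Agresti, A. (1999). The use of mixed logit models to reflect heterogeneity in capture-recapture studies. \emph{Biometrics} 55, 294--301.

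Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

F\'elix-Medina, M.H. (2015). Combining cluster sampling and link-tracing sampling to estimate the size of a hidden population: asymptotic properties of the estimators. arXiv:1506.06190.

F\'elix-Medina, M.H., Monjardin, P.E. and Aceves-Castro, A.N. (2015). Combining link-tracing sampling and cluster sampling to estimate the size of a hidden population in presence of heterogeneous link-probabilities. \emph{Survey Methodology} 41, 349--376.

F\'elix-Medina, M.H. and Thompson, S.K. (2004). Combining link-tracing sampling and cluster sampling to estimate the size of hidden populations. \emph{Journal of Official Statistics} 20, 19--38.

Fewster, R.M. and Jupp, P.E. (2009). Inference on population size in binomial detectability models. \emph{Biometrika} 96, 805--820.

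Haberman, S.J. (1977). Maximum likelihood estimates in exponential response models. \emph{Annals of Statistics} 5, 815--841.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5, 361--374.

Lancaster, T. (2000). The incidental parameter problem since 1948. \emph{Journal of Econometrics} 95, 391--413.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association} 112, 1759--1769.

Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Sanathanan, L. (1972). Estimating the size of a multinomial population. \emph{Annals of Mathematical Statistics} 43, 142--152.

Schofield, M.R., Barker, R.J. and Gelling, N. (2018). Continuous-time capture-recapture in closed populations. \emph{Biometrics} 74, 626--635.

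van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

\endgroup
\end{document}
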